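# The Many-Step Limit of Progressive Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive entropic optimal transport (ProgOT) moves a source measure toward a target in $K$ steps, solving a new entropic problem at each step. We ask what it computes when $K\to\infty$ while the initial regularization $\varepsilon$ stays fixed. With constant speed and a linear schedule, the limiting dynamics follow the drift of a Schrödinger bridge that is continually re-solved and whose noise is never added. We prove that these dynamics converge to an *exact* transport map, for every $\varepsilon>0$, every compactly supported source of finite entropy, and every compactly supported target. They also obey a conservation law: the kinetic energy spent, plus the Schrödinger action of the remaining problem, is constant. For regular marginals, the excess transport cost is therefore $O(\varepsilon^2)$, against order $\varepsilon$ for the entropic coupling. On almost every point cloud, the ProgOT coupling converges to a vertex of the transport polytope, which is a permutation for uniform clouds of equal size. Empirical couplings converge to the graph of the limit map whenever the sample size and $K$ both diverge, at any relative speed.

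## 1 Introduction

Aligning two datasets with optimal transport (OT) calls for either a coupling between their points or a map that pushes one distribution onto the other. Entropic OT (EOT) provides both through Sinkhorn's algorithm (Cuturi, 2013; Pooladian and Niles-Weed, 2021). At any regularization $\varepsilon>0$, however, its coupling is diffuse and its map misses the target.

Kassraie et al. (2024) proposed ProgOT to reduce this bias. It moves the source part of the way along the entropic map, solves EOT again from the new position, and repeats. They hypothesize that later steps correct the bias of earlier ones. Their consistency theorem takes steps of size $n^{-1/d}$ for $n$ samples, with constants that depend on the number of steps $K$, so for fixed $K$ the source barely moves before the last step. Their experiments instead traverse the whole path at constant speed. This leaves a basic question: *as the steps are refined, does ProgOT converge, and what remains of its initial regularization?*

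Related dynamics have been studied. Soft matching alternates with point motion in registration (Chui and Rangarajan, 2003) and in Sinkhorn model predictive control (Ito and Kashima, 2023). For the gradient flow of the Sinkhorn divergence at fixed $\varepsilon$, Hardion and Lacombe (2026) prove convergence between nonsingular Gaussians. Feng (2026) bounds the long-time squared Wasserstein error of that flow by $O(\varepsilon d)$, by comparing entropy production with conditional variance. We use the same mechanism in Lemma 10. Biroli and Mézard (2026) observe that diffusion denoisers are entropic maps. A Gaussian source and the schedule $(1-t)^2/t$ thus turn the progressive dynamics into the probability flow of Kim and Milman (2012), whose marginals are known in advance. For a general source they are not, and we know of no earlier result identifying the limit.

**Our contribution: a Schrödinger bridge without its noise.** We identify the limit of ProgOT under the linear schedule, and show that it

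- is an exact transport map, with no smoothness assumption on the marginals;
- satisfies a conservation law, which makes its excess cost second order in $\varepsilon$ for regular marginals;
- selects a vertex of the transport polytope on almost every point cloud;
- is approached by empirical couplings with no constraint linking $n$ and $K$;
- can differ from the OT map, so that self-correction repairs the target marginal but not always the map.

## 2 Background

**Optimal transport.** Let $\Gamma(\mu,\nu)$ be the set of couplings of two probability measures on $\mathbb R^d$. We use the cost $\frac12|x-y|^2$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H=L^2(\mu;\mathbb R^d)$. The *excess cost* of a coupling is its cost minus $\frac12W_2^2(\mu,\nu)$. If $\mu$ has a density, the unique optimal coupling is induced by a map $T_0=\nabla\varphi_0$ with $\varphi_0$ convex (Brenier, 1991). If $\nabla\varphi_0$ is $\Lambda$-Lipschitz on $\mathbb R^d$, every $S$ with $S_\#\mu=\nu$ satisfies (Gigli, 2011)
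$$\|S-T_0\|^2\le\Lambda\big(\|S-\mathrm{Id}\|^2-W_2^2(\mu,\nu)\big).\tag{1}$$

**Entropic OT.** For compactly supported $\rho,\nu$ and $\eta>0$, set
$$\mathrm{OT}_\eta(\rho,\nu)=\min_{\pi\in\Gamma(\rho,\nu)}\int\tfrac12|x-y|^2\,d\pi+\eta\,\mathrm{KL}(\pi\,|\,\rho\otimes\nu).$$
The minimizer is the unique coupling with a density of the form $e^{(x\cdot y-\varphi(x)-\psi(y))/\eta}$ with respect to $\rho\otimes\nu$ (Nutz, 2022). We extend $\varphi$ to $\mathbb R^d$ by $\varphi(x)=\eta\log\int e^{(x\cdot y-\psi(y))/\eta}d\nu(y)$. The *entropic map* and its Jacobian are
$$T^\rho_\eta(x)=\nabla\varphi(x)=\mathbb E[Y\mid x],\qquad\nabla^2\varphi(x)=\eta^{-1}\mathrm{Cov}(Y\mid x).\tag{2}$$

**Schrödinger bridges.** Let $\mathrm H(\rho)=-\int\rho\log\rho$. For marginals of finite entropy, the *Schrödinger action* is
$$\mathcal A_\eta(\rho,\nu)=\mathrm{OT}_\eta(\rho,\nu)+\tfrac{d\eta}2\log(2\pi\eta)-\tfrac\eta2\big(\mathrm H(\rho)+\mathrm H(\nu)\big).\tag{3}$$
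It is nonnegative, being $\eta/2$ times the sum of the relative entropies of the optimal plan with respect to $\rho(dx)\mathcal N(x,\eta I)(dy)$ and $\nu(dy)\mathcal N(y,\eta I)(dx)$.

It is also the value of a Benamou–Brenier problem penalized by Fisher information (Chen et al., 2016; Gentil et al., 2017). For bounded, compactly supported densities, this gives (Chizat et al., 2020)
$$\mathcal A_\varepsilon(\mu,\nu)\le\tfrac12W_2^2(\mu,\nu)+\tfrac{\varepsilon^2}8I_0,\qquad I_0=\int_0^1\!\!\int_{\mathbb R^d}|\nabla\log\rho_t|^2\,d\rho_t\,dt,\tag{4}$$
where $(\rho_t)$ is the McCann interpolation. Here $I_0=\infty$ unless $\sqrt{\rho_t}\in H^1(\mathbb R^d)$ for almost every $t$.

## 3 The Limit of Progressive Transport

### 3.1 Method

Fix $\varepsilon>0$. For $k=0,\dots,K$, let
$$t_k=\frac k{K+1},\qquad\alpha_k=\frac1{K+1-k},\qquad\varepsilon_k=(1-t_k)\varepsilon.$$
Up to indexing, these are the constant-speed steps and the linear schedule of Kassraie et al. (2024), with terminal regularization $\varepsilon/(K+1)$ in place of a cross-validated value. Starting from $X^{(0)}=\mathrm{Id}$, ProgOT computes
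$$X^{(k+1)}=(1-\alpha_k)X^{(k)}+\alpha_k\,T^{\mu^{(k)}}_{\varepsilon_k}\circ X^{(k)},\qquad\mu^{(k)}=X^{(k)}_\#\mu.$$
It returns the map $\mathscr T^{(K)}=X^{(K+1)}$. Its coupling is the last entropic plan, attached to the original source points. We assume that each EOT problem is solved exactly.

**Definition 1 (ProgOT flow).** The ProgOT flow is the solution of
$$\dot X_t=\frac{T^{\mu_t}_{(1-t)\varepsilon}\circ X_t-X_t}{1-t},\qquad\mu_t=(X_t)_\#\mu,\quad X_0=\mathrm{Id},\quad0\le t<1.$$

This velocity is the initial drift of the Schrödinger bridge with diffusivity $\varepsilon$ from $\mu_t$ at time $t$ to $\nu$ at time $1$ (Léonard, 2014). It differs from the velocity of the bridge's probability flow, which subtracts a score term in order to keep the bridge's marginals. Here the marginals leave the bridge, which is then recomputed.

A change of variables makes the dynamics autonomous. Following the Hilbert space viewpoint of Brenier (1991), define for bounded $U\in\mathcal H$
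$$\Phi(U)=\max_{\pi\in\Gamma(\mu,\nu)}\int U(x)\cdot y\,d\pi-\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu).$$
Let $\pi_U$ be the maximizer and $\mathsf T(U)=\mathbb E_{\pi_U}[Y\mid x]$. The function $\Phi$ is convex, with Lipschitz gradient $\mathsf T$ (Lemma 9).

Put $s=1/(1-t)$ and $U_s=sX_t$. Dilating the source by $s$ has the same effect on the plan as dividing the regularization by $s$. The flow and the $K$-step scheme therefore become
$$\frac{dU_s}{ds}=\mathsf T(U_s),\qquad U_{s_{k+1}}=U_{s_k}+(s_{k+1}-s_k)\,\mathsf T(U_{s_k}),\qquad s_k=\frac{K+1}{K+1-k}.\tag{5}$$
Thus ProgOT is gradient *ascent* on one fixed convex function. A *time* will mean any $s\ge1$ for the flow, and one of $s_0,\dots,s_K$ for the scheme. We write
$$T_s=\mathsf T(U_s),\qquad V_s=\int|y-T_s(x)|^2\,d\pi_{U_s}=m_2-\|T_s\|^2,\qquad m_2=\int|y|^2d\nu.$$
For the scheme, $\mathscr T^{(K)}=T_{K+1}$, and integrands are taken constant on $[s_k,s_{k+1})$.

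### 3.2 Theoretical Guarantees

We use the following assumptions.

**(A1)** $\mu$ and $\nu$ are supported in the ball $B_R$.

**(A2)** $\mu$ has a density, and $\kappa:=\log\mathrm{vol}(B_R)-\mathrm H(\mu)<\infty$.

**(A3)** $\nu$ has a density of finite entropy.

The first result allows discrete and singular targets.

**Theorem 2 (ProgOT converges to an exact transport map).** *Assume (A1)–(A2). For every $\varepsilon>0$, there is a map $\mathscr T_\varepsilon$ with $(\mathscr T_\varepsilon)_\#\mu=\nu$ such that, in $L^2(\mu)$,*
$$\lim_{K\to\infty}\mathscr T^{(K)}=\lim_{t\to1}X_t=\mathscr T_\varepsilon.$$
*For $K\ge15$,*
$$W_2^2\big(\mathscr T^{(K)}_\#\mu,\nu\big)\le(\varepsilon+R^2)\,\frac{2d\log(K+1)+4\kappa}{\sqrt{K+1}}.\tag{6}$$
*Moreover, $\mathscr T_\varepsilon\to T_0$ in $L^2(\mu)$ as $\varepsilon\to0$.*

The next result measures what the initial regularization costs.

**Theorem 3 (Conservation of the Schrödinger action).** *Assume (A1)–(A3). For every $t\in[0,1)$,*
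$$\frac12\int_0^t\|\dot X_r\|^2\,dr+\frac{\mathcal A_{(1-t)\varepsilon}(\mu_t,\nu)}{1-t}=\mathcal A_\varepsilon(\mu,\nu).$$

The second term is the action of the bridge that remains to be crossed at time $t$. It is nonnegative, which gives the following bound.

**Corollary 4 (Second-order optimality).** *Assume (A1), bounded densities, and $I_0<\infty$. Then*
$$\big(\|\mathscr T_\varepsilon-\mathrm{Id}\|^2-W_2^2(\mu,\nu)\big)+\int_0^1\|\dot X_t-(\mathscr T_\varepsilon-\mathrm{Id})\|^2dt\le\frac{\varepsilon^2}4I_0.$$
*If $T_0$ is $\Lambda$-Lipschitz as in (1), then $\|\mathscr T_\varepsilon-T_0\|^2\le\Lambda I_0\varepsilon^2/4$.*

Both the excess cost and the deviation from straight paths are thus $O(\varepsilon^2)$. For comparison, the entropic coupling has excess cost $d\varepsilon/2+o(\varepsilon)$ for regular marginals (Malamut and Sylvestre, 2025). Complete proofs are in Appendix A.

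*Proof sketch.* By (2), the flow $U_s$ produces entropy at rate $V_s/\varepsilon$. It stays in a ball of radius $Rs$, so it can gain only about $d\log s$ entropy. Since $V_s$ decreases, $V_s=O(\log s/s)$. Proposition 5 turns this decay into convergence of the maps. For Theorem 3, the rescaled EOT cost changes at rate $\frac12V_s$ minus the kinetic term, and the entropy in (3) cancels $\frac12V_s$ exactly. ∎

**Proposition 5 (Variance controls oscillation).** *Assume (A1). For the flow and the scheme, started from any bounded $U_1$, the variance $V_s$ is nonincreasing, and all times $\sigma<s$ satisfy*
$$\int_\sigma^s\|T_s-T_r\|^2dr\le\int_\sigma^s(V_r-V_s)\,dr.\tag{7}$$
*In particular, $\|T_{s'}-T_{2s}\|\le3\sqrt{V_s}$ whenever $s$, $2s$ and $s'\in[2s,4s]$ are times.*

Along the stochastic bridge, as in stochastic localization (Eldan, 2013), the conditional mean is a martingale and the two integrands in (7) are equal. Convexity preserves an averaged inequality when the noise is removed. This inequality involves no Lipschitz constant and no dependence on $K$.

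## 4 Couplings Between Point Clouds

Let $\mu=\sum_{i\le n}a_i\delta_{x_i}$ and $\nu=\sum_{j\le m}b_j\delta_{y_j}$ have positive weights. Write $\Gamma(\mathbf a,\mathbf b)$ for the polytope of coupling matrices and $P^{(K)}$ for the output of ProgOT. Assumption (A2) now fails, but (5) still expands volume in the space $\mathbb R^{nd}$ of source configurations.

**Theorem 6 (ProgOT selects a vertex).** *Fix the weights, distinct targets $y_1,\dots,y_m$, and $\varepsilon>0$. For Lebesgue-almost every $(x_1,\dots,x_n)$, there are a vertex $P_\infty$ of $\Gamma(\mathbf a,\mathbf b)$ and constants $C,\delta>0$ such that*
$$\|P^{(K)}-P_\infty\|_1\le Ce^{-\delta K}.$$
*In particular, $P_\infty$ has at most $n+m-1$ nonzero entries. For uniform weights and $n=m$, the matrix $nP_\infty$ is a permutation matrix.*

Exponential convergence is classical for a *fixed* linear program with vanishing entropic penalty (Cominetti and San Martín, 1994; Weed, 2018). Here the cost matrix moves with the iterates, so the nondegeneracy of its limit has to be proved. The next result relates these vertices to the population map.

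**Theorem 7 (Joint limit in samples and steps).** *Assume (A1)–(A2) and fix $\varepsilon>0$. Run ProgOT with uniform weights on independent i.i.d. samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. Let $\hat\pi_{n,K}=\sum_{ij}P^{(K)}_{ij}\delta_{(x_i,y_j)}$. Then*
$$\mathbb E\,W_2\big(\hat\pi_{n,K},(\mathrm{Id},\mathscr T_\varepsilon)_\#\mu\big)\longrightarrow0\qquad\text{as }\min(n,K)\to\infty.$$

If $\nu$ has no atoms, Theorem 6 almost surely yields a permutation $\tau_n$. Letting $K\to\infty$ first in Theorem 7 gives, under the assumptions of Corollary 4,
$$\lim_{n\to\infty}\mathbb E\,\frac1n\sum_i|x_i-y_{\tau_n(i)}|^2=\|\mathscr T_\varepsilon-\mathrm{Id}\|^2\le W_2^2(\mu,\nu)+\frac{\varepsilon^2}4I_0.$$

## 5 Examples

**Vanishing regularization is not enough.** Take uniform measures on $\{\pm e_1\}$ and $\{\pm e_2\}$ in the plane. Every entropic plan along the path is the independent coupling, so $\mathscr T^{(K)}=0$ for all $K$. Hence (A2) cannot be dropped, and the exceptional set in Theorem 6 can be nonempty.

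**The last solve alone does not give (6).** Let $\eta=\varepsilon/(K+1)\le1/3$ and $p=1/\log(1/\eta)$. Take
$$\mu=(1-p)\,\mathrm{Unif}[-1,1]+p\,\mathrm{Unif}[-\eta,\eta],\qquad\nu=\tfrac12(\delta_{-1}+\delta_1).$$
Convexity of relative entropy gives $\kappa\le1$. By symmetry, $T^\mu_\eta(x)=\tanh(x/\eta)$, whose squared pushforward error is at least $(1-\tanh1)^2p$. This is of order $1/\log K$, whereas (6) is $O(\log K/\sqrt K)$.

**On the line, self-correction is complete.** For $d=1$, each $X_t$ is increasing, being the flow of a scalar ODE. Its limit is a monotone transport map, so $\mathscr T_\varepsilon=T_0$ for every $\varepsilon$.

**In the plane, a rotation survives.** Gaussians fall outside (A1), but their flow can be constructed directly. The obstruction is a commutator, as it is for the Kim–Milman map (Tanana, 2021).

**Proposition 8.** *Let $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma)$ be nondegenerate on $\mathbb R^2$, with $T_0(x)=Ax$. For small $\varepsilon$, the flow has a solution by linear maps, which converges to a transport map*
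$$\mathscr T_\varepsilon=(I+\varepsilon\omega J\Sigma^{-1})A+O(\varepsilon^2),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
*The constant $\omega$ vanishes if and only if $\Sigma_0$ and $\Sigma$ commute.*

The vector field $y\mapsto J\Sigma^{-1}y$ preserves $\nu$, so this error is invisible in the target marginal. By (1), the excess cost is at least of order $\varepsilon^2$ when $\omega\neq0$, matching the order in Corollary 4.

## Conclusion

Refining its steps turns ProgOT into a deterministic transport at every fixed initial regularization, with a cost bounded by the Schrödinger action. Our results describe its output and make no claim about running time, since the last solve uses regularization $\varepsilon/(K+1)$. Theorem 7 gives no rate and does not treat out-of-sample evaluation. We also leave open whether the second term in Theorem 3 always vanishes as $t\to1$.

## A Proofs

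**Preliminaries.** The grid in (5) satisfies
$$s_0=1,\qquad s_K=K+1,\qquad s_{k+1}\le2s_k,\qquad s_{k+1}-s_k=\frac{s_ks_{k+1}}{K+1}.$$
It contains every number $(K+1)2^{-i}\ge1$ with $i\in\mathbb N$. We use two standard facts about EOT on a compact set. Normalized potentials depend continuously, in the uniform norm, on the marginals in the weak topology (Feydy et al., 2019). Also, $\mathrm{OT}_\varepsilon\to\frac12W_2^2$ as $\varepsilon\to0$ (Nutz, 2022).

**Notation conventions.** Set $L=R^2/\varepsilon$. Constants hidden by $\lesssim$ may depend on $d,R,\varepsilon,\kappa$, but never on $n$, $K$ or $s$.

### A.1 Properties of the lifted problem

The first lemma is a form of the known smoothness of EOT (Carlier et al., 2024; Divol et al., 2024).

**Lemma 9.** *For bounded $U,U'\in\mathcal H$,*
$$0\le\Phi(U')-\Phi(U)-\langle\mathsf T(U),U'-U\rangle\le\tfrac L2\|U'-U\|^2.\tag{8}$$

*Proof.* Let $(\varphi,\psi)$ be the potentials of $(U_\#\mu,\nu)$ at regularization $\varepsilon$. For any bounded $U'$,
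$$q_{U'}=e^{(U'(x)\cdot y-\varphi(U'(x))-\psi(y))/\varepsilon}\,\mu\otimes\nu$$
is a probability measure. The objective defining $\Phi(U')$ equals
$$\int\varphi\circ U'\,d\mu+\int\psi\,d\nu-\varepsilon\,\mathrm{KL}(\pi\,|\,q_{U'}).$$
Since $q_U\in\Gamma(\mu,\nu)$, we get $\pi_U=q_U$, $\mathsf T(U)=\nabla\varphi\circ U$, and $\Phi(U')-\Phi(U)\le\int(\varphi\circ U'-\varphi\circ U)\,d\mu$. The upper bound follows from $\nabla^2\varphi\preceq LI$. For the lower bound, use $\pi_U$ as a competitor in $\Phi(U')$. ∎

As for any smooth convex function, (8) implies that $\mathsf T$ is monotone and $L$-Lipschitz. It extends to $\mathcal H$ by density, and $|\mathsf T(U)|\le R$ pointwise. The flow therefore exists for all $s$ and is unique. Both flow and scheme satisfy $|U_s|\le Rs$. On each bounded interval of $s$, the scheme is an Euler discretization with mesh $O(1/K)$, so it converges uniformly to the flow.

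*Proof of Proposition 5.* For the scheme, monotonicity of $\mathsf T$ gives $\langle T_{s_{k+1}}-T_{s_k},T_{s_k}\rangle\ge0$. Hence $\|T_s\|$ is nondecreasing and $V_s$ is nonincreasing. The flow inherits this in the limit. Next,
$$\int_\sigma^s\|T_r\|^2dr\le\Phi(U_s)-\Phi(U_\sigma)\le\langle T_s,U_s-U_\sigma\rangle=\int_\sigma^s\langle T_s,T_r\rangle\,dr.$$
The first step is the chain rule for the flow, and (8) summed over steps for the scheme. The second is (8). Expanding $\|T_s-T_r\|^2$ now gives (7).

Apply (7) on $[s,2s]$ and on $[s,s']$. The triangle inequality in $L^2([s,2s];\mathcal H)$ yields $\sqrt s\,\|T_{s'}-T_{2s}\|\le\sqrt{sV_s}+\sqrt{3sV_s}$, which proves the last claim. ∎

Summing over doublings gives, for the scheme and $s=(K+1)2^{-i}\ge2$,
$$\|T_{K+1}-T_s\|\le3\sum_{j=0}^{i-1}\sqrt{V_{2^{j-1}s}}.\tag{9}$$
For the flow and $s\ge2$, the corresponding infinite sum bounds $\sup_{s'\ge s}\|T_{s'}-T_s\|$.

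**Lemma 10 (Variance decay).** *Assume (A1)–(A2). The flow satisfies*
$$\mathrm H((U_s)_\#\mu)=\mathrm H(\mu)+\frac1\varepsilon\int_1^sV_r\,dr,\qquad(s-1)V_s\le\int_1^sV_r\,dr\le\varepsilon(d\log s+\kappa).\tag{10}$$
*For the scheme, every time $s\ge16$ satisfies $V_s\le(\varepsilon+R^2)(2d\log s+4\kappa)/\sqrt s$.*

*Proof.* Let $\varphi_s$ be the potential of $((U_s)_\#\mu,\nu)$. By continuity of potentials and (2), $\nabla\varphi_s$ and $\nabla^2\varphi_s$ are bounded and jointly continuous in time and space. The ODE $\dot u=\nabla\varphi_s(u)$ thus generates $C^1$ diffeomorphisms, which agree with $U_s$ by uniqueness in $\mathcal H$. Liouville's formula gives
$$\log\det DU_s(x)=\int_1^s\Delta\varphi_r(U_r(x))\,dr.$$
By (2), the $\mu$-average of the integrand is $V_r/\varepsilon$. Changing variables proves the identity in (10). The inequalities follow from monotonicity of $V$ and from $\mathrm H((U_s)_\#\mu)\le\log\mathrm{vol}(B_{Rs})$.

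For the scheme, let $\phi$ be smooth with $0\preceq\nabla^2\phi\preceq LI$, and let $0<\lambda\le1$. Then $\mathrm{Id}+\lambda\nabla\phi$ is a diffeomorphism. Since $\log(1+z)\ge z/(1+z)$, it raises the entropy of a random vector $Z$ by
$$\mathbb E\log\det\big(I+\lambda\nabla^2\phi(Z)\big)\ge\frac\lambda{1+L}\,\mathbb E\,\Delta\phi(Z).\tag{11}$$
All steps before a time $\sigma\le\sqrt{K+1}$ have length at most one. Summing (11) gives $(\sigma-1)V_\sigma\le(\varepsilon+R^2)(d\log\sigma+\kappa)$. Choose a time $\sigma\in[\sqrt s/2,\sqrt s]$, and use $V_s\le V_\sigma$ and $\sigma-1\ge\sqrt s/4$. ∎

### A.2 Proofs of Theorems 2 and 3

We first differentiate the rescaled cost along the flow. With $s=1/(1-t)$, let
$$G_s:=s\,\mathrm{OT}_{\varepsilon/s}(\mu_t,\nu)=\frac{\|U_s\|^2}{2s}+\frac{s\,m_2}2-\Phi(U_s).$$
By (5) and Lemma 9,
$$\frac{dG_s}{ds}=\langle X_t,T_s\rangle-\tfrac12\|X_t\|^2+\tfrac12m_2-\|T_s\|^2=-\tfrac12\|T_s-X_t\|^2+\tfrac12V_s.$$
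Since $\|T_s-X_t\|^2ds=\|\dot X_t\|^2dt$, we obtain
$$\frac12\int_0^t\|\dot X_r\|^2dr+G_s=\mathrm{OT}_\varepsilon(\mu,\nu)+\frac12\int_1^sV_r\,dr.\tag{12}$$

*Proof of Theorem 2.* By (10) and the flow version of (9), $T_s$ converges in $\mathcal H$ to a limit $\mathscr T_\varepsilon$. The average $X_t=s^{-1}(\mathrm{Id}+\int_1^sT_r\,dr)$ has the same limit. The plan $\pi_{U_s}$ shows that $W_2^2((T_s)_\#\mu,\nu)\le V_s$. This proves $(\mathscr T_\varepsilon)_\#\mu=\nu$ and, for the scheme, (6).

Fix $S\ge32$. For large $K$, choose $s=(K+1)2^{-i}\in[S,2S)$. By (9) and Lemma 10, the scheme satisfies $\|\mathscr T^{(K)}-T_s\|\lesssim S^{-1/8}$. The flow satisfies the same bound with $\mathscr T_\varepsilon$ in place of $\mathscr T^{(K)}$. On $[1,2S]$ the scheme converges to the flow. Hence $\limsup_K\|\mathscr T^{(K)}-\mathscr T_\varepsilon\|\lesssim S^{-1/8}$, and $S$ is arbitrary.

Finally, (9) and (10) give $\|T_r-\mathscr T_\varepsilon\|\le C\sqrt\varepsilon$ for $r\ge4$, with $C$ depending only on $d$ and $\kappa$. Thus $\|X_t-\mathscr T_\varepsilon\|\le8R/s+C\sqrt\varepsilon$. From (12), (10) and $G_s\ge0$,
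$$\|X_t-\mathrm{Id}\|^2\le2\,\mathrm{OT}_\varepsilon(\mu,\nu)+\varepsilon(d\log s+\kappa).$$
Letting $\varepsilon\to0$ and then $s\to\infty$ gives $\limsup_{\varepsilon\to0}\|\mathscr T_\varepsilon-\mathrm{Id}\|\le W_2(\mu,\nu)$. The plans $(\mathrm{Id},\mathscr T_\varepsilon)_\#\mu$ therefore converge weakly to the unique optimal plan. That plan is induced by $T_0$, so the uniformly bounded maps $\mathscr T_\varepsilon$ converge to $T_0$ in $L^2(\mu)$. ∎

*Proof of Theorem 3.* By (10), $\mathrm H(\mu_t)=\mathrm H(\mu)+\varepsilon^{-1}\int_1^sV_r\,dr-d\log s$. Substituting in (3), the terms in $\log s$ cancel:
$$s\,\mathcal A_{\varepsilon/s}(\mu_t,\nu)=G_s-\frac12\int_1^sV_r\,dr+\frac{d\varepsilon}2\log(2\pi\varepsilon)-\frac\varepsilon2\big(\mathrm H(\mu)+\mathrm H(\nu)\big).$$
Combining this with (12) proves the identity. ∎

*Proof of Corollary 4.* Theorem 3, nonnegativity of the action, and (4) give $\int_0^1\|\dot X_t\|^2dt\le W_2^2(\mu,\nu)+\varepsilon^2I_0/4$. Decompose $\dot X_t$ into its time average $\mathscr T_\varepsilon-\mathrm{Id}$ and its fluctuation. The last claim follows from (1). ∎

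### A.3 Proof of Theorem 6

Now $\mathcal H=\mathbb R^{n\times d}$ with $\langle U,U'\rangle=\sum_ia_i\,U_i\cdot U_i'$. The source locations enter (5) only through the initial condition. Write $P_U$ for the matrix of $\pi_U$, and $P_s=P_{U_s}$ along the flow. For a matrix $Q$, set $\mathsf B(Q)_i=a_i^{-1}\sum_jQ_{ij}y_j$, so that $\mathsf T(U)=\mathsf B(P_U)$.

A *cycle* is a matrix $c$ with entries alternately $+1$ and $-1$ along a simple cycle of the complete bipartite graph, and zero elsewhere. We use two standard facts about network flows. A coupling is a vertex exactly when its support contains no cycle. A matrix with zero row and column sums is a nonnegative combination of cycles whose nonzero entries agree in sign with it. The Gibbs form of $P_U$ also gives
$$\sum_{ij}c_{ij}\log(P_U)_{ij}=\langle U,\mathsf B(c)\rangle/\varepsilon.\tag{13}$$

**Lemma 11.** *The map $U\mapsto P_U$ is smooth. For every $U,\xi\in\mathcal H$, there are vectors $f,g$ such that*
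$$\varepsilon\langle\xi,D\mathsf T(U)\xi\rangle=\sum_{ij}(P_U)_{ij}\,(\xi_i\cdot y_j-f_i-g_j)^2.$$

*Proof.* Smoothness follows from the implicit function theorem, since the dual problem has a nondegenerate Hessian modulo constants. Differentiating the Gibbs form in direction $\xi$ gives $\varepsilon\dot P_{ij}=P_{ij}(\xi_i\cdot y_j-f_i-g_j)$ for some $f,g$. As $\dot P$ has zero marginals,
$$\langle\xi,D\mathsf T(U)\xi\rangle=\sum_{ij}\dot P_{ij}\,\xi_i\cdot y_j=\sum_{ij}\dot P_{ij}(\xi_i\cdot y_j-f_i-g_j).\qquad∎$$

*Step 1: the barycenters converge.* Since $V_s$ has a limit, (7) with $\sigma=1$ shows that $T_s-U_s/s\to0$. The matrix $P_s$ maximizes $\langle U_s/s,\mathsf B(P)\rangle-(\varepsilon/s)\mathrm{KL}(P\,|\,\mathbf a\otimes\mathbf b)$, and this relative entropy is bounded on $\Gamma(\mathbf a,\mathbf b)$. So each limit point $Z$ of $T_s$ lies in the polytope $\mathsf B(\Gamma(\mathbf a,\mathbf b))$ and maximizes $\langle Z,\cdot\rangle$ over it.

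Such a point is the projection of the origin onto the affine hull of a face, so there are finitely many candidates. The limit set of a bounded continuous curve is connected. Hence $T_s$ and $U_s/s$ converge to a single point $Z$.

*Step 2: some limit point of $P_s$ is a vertex.* The map $U_1\mapsto U_s$ is a diffeomorphism of $\mathbb R^{nd}$, with Jacobian determinant
$$\mathcal J_s=\exp\int_1^s\mathrm{tr}\,D\mathsf T(U_r)\,dr.$$
It sends any fixed ball into a ball of radius $O(s)$, so the integral of $s^{-nd}\mathcal J_s$ over that ball stays bounded. By Fatou's lemma, $\liminf_ss^{-nd}\mathcal J_s<\infty$ for almost every $U_1$. Fix such a $U_1$. Since $D\mathsf T$ is positive semidefinite, there is a sequence of times tending to infinity along which $\mathrm{tr}\,D\mathsf T(U_s)\to0$. Pass to a subsequence on which $P_s\to P_\infty$. Then $\mathsf B(P_\infty)=Z$.

Suppose the support of $P_\infty$ contains a cycle $c$, with $c_{ij}=1$ and $c_{ij'}=-1$. Let $\xi_i=y_j-y_{j'}$, with all other rows zero. For every $f,g$,
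$$\sum_{kl}c_{kl}(\xi_k\cdot y_l-f_k-g_l)=|y_j-y_{j'}|^2>0.$$
The entries of $P_s$ on $c$ are bounded below along the subsequence. By Lemma 11 and Cauchy–Schwarz, so is $\langle\xi,D\mathsf T(U_s)\xi\rangle$. This contradicts the vanishing trace, so $P_\infty$ is a vertex.

*Step 3: the vertex is nondegenerate.* Call a cycle *admissible* if its negative entries lie in the support of $P_\infty$. For every $U$, the sign-compatible decomposition gives
$$P_U-P_\infty=\sum_{c\text{ admissible}}\theta_c\,c,\qquad0\le\theta_c\le\exp\frac{\langle U,\mathsf B(c)\rangle}{n\varepsilon}.\tag{14}$$
Indeed, $\theta_c$ is at most $(P_U)_{ij}\le1$ at each of the at most $n$ positive entries of $c$. Thus $\theta_c^n$ is at most the product of these entries, which (13) bounds by $e^{\langle U,\mathsf B(c)\rangle/\varepsilon}$.

Set $r_c=-\langle Z,\mathsf B(c)\rangle$. For admissible $c$, the matrix $P_\infty+\theta c$ is a coupling when $\theta>0$ is small, so Step 1 gives $r_c\ge0$. Since $U_s/s\to Z$, (14) yields, for some $C,\delta>0$,
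$$\langle Z,Z-T_s\rangle=\sum_c\theta_cr_c\le Ce^{-\delta s}.$$
Let $\ell(s)=\varepsilon\,\mathrm{KL}(P_\infty\,|\,P_s)$. Up to an additive constant, this is $\Phi(U_s)-\langle U_s,Z\rangle$. Therefore
$$\ell'(s)=\|T_s-Z\|^2-\langle Z,Z-T_s\rangle\ge-Ce^{-\delta s}.$$
Also $\ell\to0$ along the subsequence of Step 2. Integrating from $s$ to times in that subsequence gives $\ell(s)\le Ce^{-\delta s}/\delta$. By Pinsker's inequality, $P_s\to P_\infty$ exponentially fast.

Every admissible cycle has a positive entry outside the support of $P_\infty$, because that support contains no cycle. This entry of $P_s$ is exponentially small, while the entries at the negative positions are bounded below. Dividing (13) by $s$ and passing to the limit shows that $r_c>0$.

*Step 4: the scheme is trapped.* There are finitely many admissible cycles. Hence there are $r_*>0$ and a ball $\mathcal B$ centered at $Z$ such that $\langle X,\mathsf B(c)\rangle\le-r_*$ for all $X\in\mathcal B$ and all admissible $c$. By (14),
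$$\|P_{sX}-P_\infty\|_1\le Ce^{-r_*s/(n\varepsilon)}\qquad(X\in\mathcal B).$$
Choose $S$ so that, for $s\ge S$, we have $\mathsf T(s\mathcal B)\subset\mathcal B$ and the flow $U_s/s$ lies in the concentric ball of half the radius. For large $K$, Euler convergence places the iterate $U_s/s$ of the scheme in $\mathcal B$ at a time in $[S,2S]$. Later iterates are convex combinations of points of $\mathcal B$, so they remain there. Taking $s=K+1$ proves the theorem. ∎

### A.4 Proof of Theorem 7

Hats denote quantities of the empirical scheme. The main ingredient is a variance bound that is uniform in both $n$ and $K$.

**Lemma 12.** *With $\gamma=1/(16(d+1))$, every time $s$ satisfies $\mathbb E\hat V_s\lesssim s^{-\gamma}$.*

*Proof.* We may assume $n\ge2$. Fix a configuration $U\in(B_{Rs})^n$. Let $p_i=n(P_U)_{i\cdot}$ be the conditional laws, let $v_i=\mathrm{tr}\,\mathrm{Cov}_{p_i}(y)$, and let $\Theta=\varepsilon\,\mathrm{tr}\,D\hat{\mathsf T}(U)$.

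Apply Lemma 11 to the direction with a coordinate vector $e$ in row $i$ and zeros elsewhere. For some $g\in\mathbb R^n$, the corresponding diagonal entry of $\varepsilon D\hat{\mathsf T}$ is at least
$$\mathrm{Var}_{p_i}(e\cdot y-g)+\sum_{l\ne i}\mathrm{Var}_{p_l}(g).$$
Suppose that $\sum_{l\ne i}\mathrm{Var}_{p_l}(g)\ge\theta\,\mathrm{Var}_{p_i}(g)$ for all $g$. Then Cauchy–Schwarz bounds this entry below by $\mathrm{Var}_{p_i}(e\cdot y)/(1+1/\theta)$. Two choices of $\theta$ are available.

First, by Birkhoff's theorem, the $p_l$ are the marginals of a random permutation $\tau$. The sum $\sum_lg_{\tau(l)}$ is constant, so $\theta=1/(n-1)$ always works.

Second, if $|U_l-U_i|\le\varepsilon/R$ for some $l\ne i$, then $p_l\ge\exp(-2)\,p_i$, so $\theta=\exp(-2)$ works. By a packing argument, at most $(1+2Ls)^d$ indices $i$ have no such neighbor.

Summing over $e$ and $i$, the variance $\hat V=n^{-1}\sum_iv_i$ satisfies
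$$\hat V\le\Theta,\qquad\hat V\le\frac{9\Theta+R^2(1+2Ls)^d}n.\tag{15}$$

Now condition on the targets. The source configuration has entropy $n\mathrm H(\mu)$ in $\mathbb R^{nd}$, and at time $\sigma$ it lies in $(B_{R\sigma})^n$. The map $\hat{\mathsf T}$ is the Euclidean gradient of $n\hat\Phi$, with Jacobian between $0$ and $LI$. Applying (11) in $\mathbb R^{nd}$ gives, for times $2\le\sigma\le\sqrt{K+1}$,
$$\int_1^\sigma\mathbb E\,\Theta_r\,dr\le n(\varepsilon+R^2)(d\log\sigma+\kappa).$$
Together with (15) and monotonicity of $\hat V$, this yields
$$\mathbb E\hat V_\sigma\lesssim\min\big\{n\sigma^{-1/2},\ \sigma^{-1/2}+\sigma^d/n\big\}.$$

Let $s$ be large. If $n\le s^{1/8}$, use the first bound at the largest time $\sigma\le\sqrt s$, obtaining $s^{-1/8}$. Otherwise use the second at the largest time $\sigma\le s^{1/(8(d+1))}$, obtaining $s^{-\gamma}$. In both cases $\hat V_s\le\hat V_\sigma$. For bounded $s$, use $\hat V_s\le R^2$. ∎

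To finish, let $\hat\mu,\hat\nu$ be the empirical measures and let $\xi_n$ be the OT map from $\mu$ to $\hat\mu$. Composition with $\xi_n$ realizes the empirical scheme in $L^2(\mu)$, as (5) with target $\hat\nu$ and initial condition $\xi_n$.

Put $w=W_2(\hat\nu,\nu)$. Gluing a plan to an optimal coupling of $\nu$ and $\hat\nu$ does not increase mutual information. Hence $|\hat\Phi(U)-\Phi(U)|\le w\|U\|$. By (8),
$$\langle\hat{\mathsf T}(U)-\mathsf T(U),z\rangle\le w(2\|U\|+\|z\|)+\tfrac L2\|z\|^2.$$
Optimizing over $\|z\|=\sqrt w$ gives $\|\hat{\mathsf T}(U)-\mathsf T(U)\|\lesssim(1+\|U\|)\sqrt w$. For fixed $S$, the discrete Grönwall inequality and Euler convergence now compare the empirical scheme with the population flow:
$$\max_{s_k\le2S}\|\hat T_{s_k}-T_{s_k}\|\le C_S\big(W_2(\hat\mu,\mu)+\sqrt w+K^{-1}\big).$$
The expectation of the right side tends to zero as $\min(n,K)\to\infty$.

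Take $S\ge2$ and $s=(K+1)2^{-i}\in[S,2S)$. By (9), Lemma 12 and Jensen's inequality, $\mathbb E\|\hat T_{K+1}-\hat T_s\|\lesssim S^{-\gamma/2}$. The population flow satisfies $\|T_s-\mathscr T_\varepsilon\|\lesssim S^{-\gamma/2}$ as well. Since $S$ is arbitrary, $\mathbb E\|\hat T_{K+1}-\mathscr T_\varepsilon\|\to0$. The theorem follows from Lemma 12 and
$$W_2\big(\hat\pi_{n,K},(\mathrm{Id},\mathscr T_\varepsilon)_\#\mu\big)\le W_2(\hat\mu,\mu)+\hat V_{K+1}^{1/2}+\|\hat T_{K+1}-\mathscr T_\varepsilon\|.\qquad∎$$

### A.5 Proof of Proposition 8

Suppose $Q\succ0$ and $C=Q\Sigma Q-\varepsilon Q\succ0$. The kernel $\mathcal N(Q^{-1}u,\varepsilon Q^{-1})$ carries $\mathcal N(0,C)$ to $\nu$ and has Gibbs form. The entropic map is therefore $u\mapsto Q^{-1}u$. For $C=\Sigma_0$, the implicit function theorem provides a solution $Q_0=A^{-1}+\frac\varepsilon2\Sigma^{-1}+O(\varepsilon^2)$.

Let $r=s-1$ and $\bar Q_r=A^{-1}+rI$. Define the symmetric matrix $E(Q,\varepsilon)$ by
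$$E\Sigma Q+Q\Sigma E-\varepsilon E=I.$$
At $\varepsilon=0$ this is a nondegenerate Lyapunov equation, and the matrices $\bar Q_r/(1+r)$ stay in a compact set of positive definite matrices. By homogeneity, $E=O((1+r)^{-1})$, with derivatives $O((1+r)^{-2})$, as long as $|Q-\bar Q_r|+\varepsilon$ is a small multiple of $1+r$. For small $\varepsilon$, a continuity argument then shows that
$$\dot Q_r=I-\varepsilon E(Q_r,\varepsilon)$$
has a global solution from $Q_0$, with $Q_r-\bar Q_r=O(\varepsilon\log(2+r))$.

Let $\dot M_r=Q_r^{-1}M_r$ with $M_0=I$. Both $M_r\Sigma_0M_r^\top$ and $Q_r\Sigma Q_r-\varepsilon Q_r$ solve $\dot C=Q_r^{-1}C+CQ_r^{-1}$ with initial value $\Sigma_0$, so they coincide. Hence $U_s(x)=M_rx$ solves (5), and $T_s$ has matrix $N_r=Q_r^{-1}M_r$. It satisfies
$$\dot N_r=\varepsilon Q_r^{-1}E(Q_r,\varepsilon)N_r,\qquad N_r\Sigma_0N_r^\top=\Sigma-\varepsilon Q_r^{-1}.$$
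The coefficient in this ODE is integrable, so $N_r$ converges to a transport map $\mathscr T_\varepsilon$. So does $M_r/(1+r)$.

Write $A_r=\bar Q_r^{-1}$ and $E_r=E(\bar Q_r,0)$. The bounds above give
$$Q_r^{-1}E(Q_r,\varepsilon)=A_rE_r+O\big(\varepsilon(1+r)^{-3}\log(2+r)\big).$$
Using $N_0=(I-\frac\varepsilon2A\Sigma^{-1})A+O(\varepsilon^2)$ and $\int_0^\infty A_r^2\,dr=A$, we obtain
$$\mathscr T_\varepsilon=\Big(I+\varepsilon\int_0^\infty\Omega_r\,dr\;\Sigma^{-1}\Big)A+O(\varepsilon^2),\qquad\Omega_r=A_rE_r\Sigma-\tfrac12A_r^2.$$
The Lyapunov equation makes $\Omega_r$ antisymmetric, say $\Omega_r=\omega_rJ$. Symmetry of $E_r$ gives
$$\bar Q_r\Omega_r\Sigma^{-1}+\Sigma^{-1}\Omega_r\bar Q_r=\tfrac12(\Sigma^{-1}A_r-A_r\Sigma^{-1}).$$
In coordinates where $\Sigma^{-1}=\mathrm{diag}(p_1,p_2)$, the $(1,2)$ entry reads
$$\omega_r=\frac{(p_2-p_1)(A^{-1})_{12}}{2\det\bar Q_r\,\big(p_2(\bar Q_r)_{11}+p_1(\bar Q_r)_{22}\big)}.$$
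The denominator is positive and the numerator does not depend on $r$. Thus $\omega=\int_0^\infty\omega_r\,dr$ vanishes exactly when $A$ commutes with $\Sigma$. Since $A$ is the unique positive definite solution of $A\Sigma_0A=\Sigma$, this holds exactly when $\Sigma_0$ commutes with $\Sigma$. ∎
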